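# A Stochastic Proximal Algorithm for Projected Bellman Equations of Arbitrary Markov Chains in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems $\Phi^\top M\Phi x=b$, where $\Phi$ is an $n\times d$ matrix and $M$ is any real matrix that is diagonally dominant by rows and by columns. They include the projected Bellman equation of every finite Markov chain under stationary or emphatic weights. When $M$ is not symmetric, existing solvers either form a $d\times d$ product from all $n$ feature vectors or slow down with the horizon or a condition number. We propose an algorithm that needs
$$\widetilde O\Big(\mathrm{nnz}(M)+\min\big\{nd+d^{\omega},\ \mathrm{nnz}(\Phi)+d^{(\omega+3)/2}\big\}\Big)$$
arithmetic operations per digit of accuracy, where $\omega$ is the exponent of matrix multiplication. The bound does not depend on the discount factor, the mixing time, the transition probabilities or the conditioning of the features. It rests on a structural theorem: the irreversible part of any Markov chain can be moved onto a random $p$-fraction of its states, with an error of $\widetilde O(1/p)$ times its Dirichlet form.

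## 1 Introduction

We consider the linear system
$$Ax=b,\qquad A\triangleq\Phi^\top M\Phi, \tag{1}$$
where $\Phi\in\mathbb R^{n\times d}$, and $M\in\mathbb R^{n\times n}$ is diagonally dominant with $m$ nonzero entries. Our goal is a high-precision solution in roughly the time needed to read $M$ and $\Phi$.

The main example is policy evaluation with linear features [2]. For a transition matrix $P$, a discount factor $\eta$, rewards $r$ and state weights $D=\mathrm{diag}(\xi)$, the projected Bellman equation is (1) with
$$M=D(I-\eta P),\qquad b=\Phi^\top Dr. \tag{2}$$
Its solution minimizes the mean squared projected Bellman error (MSPBE).

The direct method, LSTD [3], forms $A$, which takes $nd^2$ operations with classical multiplication. To avoid this cost, Du et al. [4] applied variance reduction to a saddle-point form of the MSPBE. Luo et al. [1] accelerated that approach with Point-SAGA, and Mustafin et al. [5] obtained a linear dependence on the condition number for TD-SVRG. These methods remain slow on ill-conditioned problems, and lower bounds show that this is unavoidable for linear-span methods. Such methods need $\Omega(n+\kappa\sqrt n)$ oracle calls on average-smooth finite-sum saddle-point problems with condition number $\kappa$ [6]. They also need $\Omega(1/(1-\eta))$ evaluations of the temporal difference operator [7].

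Least-squares regression, the case $M=I$, has no such barrier. Randomized preconditioning solves it in $\widetilde O(\mathrm{nnz}(\Phi)+d^\omega)$ time at any conditioning [8, 9, 10], and the same technique handles reversible chains. It fails for irreversible chains, because the antisymmetric part of $A$ can exceed the symmetric part by a factor of order $n$. Directed Laplacian solvers [11, 12] overcome this difficulty when $\Phi=I$, but inverting $M$ does not invert $\Phi^\top M\Phi$.

In this paper, we remove the barrier for every chain. For dense features we match the cost of regression. For sparse features our cost is nearly linear in the input size, plus $\widetilde O(d^{2.686})$. The transition graph and its weights are arbitrary. We split $A$ into logarithmically many components, each about twice as large in norm and half as expensive as the previous one. A stochastic proximal iteration then visits each component in proportion to its norm.

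Section 2 fixes the notation. Section 3 describes the algorithm and compares it with earlier work, and Section 4 states its guarantees. Section 5 treats the regularized saddle-point problem of [1] and shows that the structural theorem is nearly tight. Section 6 specializes the results to policy evaluation, and Section 7 concludes. The proofs are in the appendix.

## 2 Notation and Preliminaries

We count operations on exact real numbers, including comparisons, square roots, $\lfloor\log_2(\cdot)\rfloor$ and random draws. Let $\omega\in(2,3]$ be such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations; one may take $\omega=2.372$ [25]. The notation $\widetilde O$ hides only powers of $\log m$. The rows of $\Phi$ are $\phi_u^\top$, the standard basis vectors are $e_u$, and $\|x\|_Y^2=x^\top Yx$.

**Assumption 1.** For every $u$, we have $M_{uu}\ge\sum_{v\ne u}|M_{uv}|$ and $M_{uu}\ge\sum_{v\ne u}|M_{vu}|$.

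**Assumption 2.** The matrix $H\triangleq(A+A^\top)/2$ is positive definite.

After deleting the indices with $M_{uu}=0$, we have $m\ge n\ge d$.

For a square matrix $X$ and $Y\succeq0$, we write $X\lhd Y$ if
$$2|x^\top Xy|\le\|x\|_Y^2+\|y\|_Y^2\quad\text{for all }x,y.$$
Equivalently, $|x^\top Xy|\le\|x\|_Y\|y\|_Y$. This is the notion of error used in [11]. Such relations can be added, and $X\lhd Y$ implies $\Phi^\top X\Phi\lhd\Phi^\top Y\Phi$.

A *flow* $f$ is a list of arcs $a=(u,v)$ with weights $f_a>0$. Its *divergence* at a vertex is the outgoing weight minus the incoming weight. A flow with zero divergence is a *circulation*. We define
$$U_f=\frac12\sum_{a=(u,v)}f_a(e_u-e_v)(e_u-e_v)^\top,\qquad K_f=\frac12\sum_{a=(u,v)}f_a(e_ve_u^\top-e_ue_v^\top).$$
Loops contribute nothing and are discarded. For the stationary flow $f_{uv}=\xi_uP_{uv}$ of a chain, $U_f$ is the Dirichlet form and $K_f$ is the irreversible part. If $f$ and $g$ have the same divergence, then $(K_f-K_g)\mathbf 1=0$. In that case, adding constants to $x$ and $y$ does not change $x^\top(K_f-K_g)y$.

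The first lemma is a standard reduction, based on Gremban's double cover [13].

**Lemma 1 (reduction to circulations).** Under Assumption 1, one can construct in $O(m)$ time a circulation $f$ with $2n+1$ vertices and $O(m)$ arcs such that $A=\Psi^\top(U_f+K_f)\Psi$. Here $\Psi$ stacks $\Phi$, $-\Phi$ and one zero row.

In Sections 3 and 4 we therefore take $M=U_f+K_f$, so that $H=\Phi^\top U_f\Phi$.

We regard a walk $\pi=(v_0,\dots,v_\ell)$ as a flow with weight one on each step. Its *chord* $\bar\pi$ is the single arc $(v_0,v_\ell)$. The next lemma is a form of the known fact that short cycles imply a sector condition (see [14]).

**Lemma 2 (shortcutting).** If a walk $\pi$ visits at most $R$ distinct vertices, then $U_{\bar\pi}\preceq RU_\pi$ and $K_\pi-K_{\bar\pi}\lhd RU_\pi$.

The symmetric part is handled by the row sampling method of Cohen et al. [10].

**Lemma 3 (preconditioning).** Let $Y$ have $O(m)$ rows and $d$ columns. Suppose that a product $Yx$ costs $t\ge m$ and that any one row can be computed in $O(d)$ time. In $\widetilde O(t+d^\omega)$ time, one can compute a matrix $Q$ such that $Q\preceq Y^\top Y\preceq2Q$ with probability at least $0.99$.

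Taking the rows $\sqrt{f_a/2}\,(\phi_u-\phi_v)^\top$ gives $Y^\top Y=H$ and $t=O(m+\mathrm{nnz}(\Phi))$.

## 3 Methodology

In this section, we describe the algorithm and then relate it to existing methods.

### 3.1 A multilevel stochastic proximal algorithm

For $j=1,\dots,J$, we keep each vertex independently with probability $2^{-j}$ and call the resulting set $V_j$. Section 4 constructs a circulation $h_j$ on $V_j$ with $\widetilde O(|V_j|)$ arcs such that
$$K_f-K_{h_j}\lhd\Lambda2^jU_f, \tag{3}$$
where $\Lambda\ge1$ is a fixed polylogarithmic function of $m$. Let $B_0=A$ and $B_j=\Phi^\top K_{h_j}\Phi$. Telescoping gives
$$A=G+\sum_{j=1}^JA_j,\qquad A_j\triangleq B_{j-1}-B_j,\qquad G\triangleq B_J. \tag{4}$$
The component $A_j$ has size $\widetilde O(2^j)$ relative to $H$, and a product with it reads only about a $2^{-j}$ fraction of the rows of $\Phi$. The skew-symmetric matrix $G$ involves few enough rows to be formed explicitly.

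---

**Algorithm 1** Multilevel stochastic proximal algorithm

1. Compute $Q$ with $Q\preceq H\preceq2Q$, and the circulations $h_1,\dots,h_J$.
2. Set $\beta_j=6\Lambda2^j$ and $\beta=\sum_j\beta_j$. Form $G$, $Q^{-1}$ and $(G+\beta Q)^{-1}$.
3. Set $x_j^0=0$ for $j=1,\dots,J$.
4. **for** $k=0,\dots,N-1$ **do**
5. &emsp; Solve $\ Gx^k+\sum_{i=1}^J\big[A_ix_i^k+\beta_iQ(x^k-x_i^k)\big]=b\ $ for $x^k$.
6. &emsp; Draw $j$ with probability $\beta_j/\beta$.
7. &emsp; Set $x_j^{k+1}=x^k-\beta_j^{-1}Q^{-1}A_j(x^k-x_j^k)$, and $x_i^{k+1}=x_i^k$ for $i\ne j$.
8. **end for**
9. **return** $x_1^N$.

---

Step 5 is a proximal step for $G$ in the metric $Q$. We store the vectors $(\beta_iQ-A_i)x_i^k$ and their sum. One iteration then costs $O(d^2)$ plus two products with the sampled $A_j$.

### 3.2 Relation to other algorithms

Like Point-SAGA [1], Algorithm 1 stores one operator value per component, refreshes one entry per iteration and takes an implicit step. Its table of anchor points is that of Finito [20], and step 7 is Tseng's correction [21]. Evaluating operators at rates set by their Lipschitz constants is the idea of sliding [22]. The main difference lies in the components. In [1, 4, 5] they are individual transitions, whereas in (4) they are differences between coarse versions of the whole chain.

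Our construction of these coarse chains borrows several ideas. Pairing incoming and outgoing weight at an eliminated vertex appears in [12]. Hitting long walks with random vertices goes back to [15] and is used for undirected Schur complements in [16]. Counting adjacent letters in a compressed word is standard [17]. Lemma 5 below is a crude version of the expander-based sparsifier of [11], combined with the contraction of heavy edges from [19].

Table 1 compares the running times. Rectangular matrix multiplication improves the first two rows, but is not known to close the gap. For dense features with $n=d^2$ and $m=O(n)$, forming $A$ costs $d^4$ classically and about $d^{3.25}$ by [25]. Algorithm 1 costs $\widetilde O(d^3)$ even with classical multiplication.

**Table 1.** Operation counts with logarithmic factors omitted. The bounds of [1, 5] concern $m$ equally weighted transitions, and $\kappa,\kappa'$ are their respective condition numbers.

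| Algorithm | Complexity |
|---|---|
| Form $A$ and invert [3] | $md+nd^{\omega-1}$ |
| Sparsify $M$ by [11], then form a preconditioner | $m+nd^{\omega-1}$ |
| On-policy TD, preconditioned by row sampling | $(m+\mathrm{nnz}(\Phi)+d^2)/(1-\eta)+d^\omega$ |
| Point-SAGA, regularized problem [1] | $(m+\kappa\sqrt m)\,d$ |
| TD-SVRG, balanced data [5] | $(m+\kappa')\,d$ |
| Row sampling, symmetric $M$ only [10] | $m+\mathrm{nnz}(\Phi)+d^\omega$ |
| **Algorithm 1, dense features** | $m+nd+d^\omega$ |
| **Algorithm 1, sparse features** | $m+\mathrm{nnz}(\Phi)+d^{(\omega+3)/2}$ |

## 4 Convergence Analysis

We first express the chain exactly as a weighted family of closed walks. An explicit list of such walks can be far longer than $m$, so we keep them in compressed form.

**Lemma 4 (compressed trajectories).** Let $f$ be a circulation with $n$ vertices and $O(m)$ arcs. A deterministic $\widetilde O(m)$-time algorithm computes a list $\mathcal W$ of $O(m\log n)$ walks and weights $c_\pi\ge0$ such that:

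1. Each member is an arc of $f$ or the concatenation of two earlier members, stored as two pointers.
2. Only closed walks have $c_\pi>0$, and $f=\sum_{\pi\in\mathcal W}c_\pi\pi$.

The compressed form serves two purposes. It lets us shortcut all the walks onto a set of vertices without expanding them. It also keeps a union bound small, however long the walks are. This gives our structural theorem.

**Theorem 1 (random coarsening).** Let $f$ be as in Lemma 4, let $p\in(0,1]$ and $\delta\in(0,1/2)$, and let $S$ contain each vertex independently with probability $p$. In $\widetilde O(m)$ time, one can compute a circulation $g$ on $S$ with $O(m\log n)$ arcs such that, with probability at least $1-\delta$,
$$U_g\preceq RU_f\quad\text{and}\quad K_f-K_g\lhd RU_f,\qquad R=O\Big(\frac{\log(m/\delta)}p\Big).$$

Note that $S$ is sampled uniformly, regardless of the weights. The circulation $g$ has few vertices but may have many arcs. The next lemma removes most of them.

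**Lemma 5 (thinning).** Let $g$ be a circulation with at most $q$ arcs, where $m\le q=\widetilde O(m)$. In $\widetilde O(m)$ time, with probability at least $1-1/q$, one can compute a circulation $h$ on the same vertices such that $K_g-K_h\lhd\widetilde O(1)\,U_g$. Each arc of $h$ is assigned to one of its endpoints, called its *owner*, and every vertex owns $\widetilde O(1)$ arcs.

Together these results give (3). We analyze the iteration through a Lyapunov function.

**Theorem 2.** Let $A=G+\sum_{j=1}^JA_j$ with $G$ skew-symmetric, and let $Q\succ0$. Suppose that $x^\top Ax\ge\|x\|_Q^2$ for all $x$, and that $A_j\lhd(\beta_j/2)Q$ with $\beta_j\ge4$. Let $\beta=\sum_j\beta_j$, $x^*=A^{-1}b$ and
$$T^k=\sum_{j=1}^J\|x_j^k-x^*\|_Q^2.$$
Then steps 5–7 of Algorithm 1 satisfy, conditionally on the past,
$$\mathbb E[T^{k+1}]\le\Big(1-\frac1{J\beta}\Big)T^k.$$

Thus $A_j$ is used $O(J\beta_j)$ times in expectation for each constant-factor gain. This number grows like $2^j$ while the cost of $A_j$ falls like $2^{-j}$, which leads to our main result.

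**Theorem 3.** Suppose Assumptions 1 and 2 hold, and let $\epsilon\in(0,1/2)$. For suitable $J$ and $N$, with probability at least $0.9$, Algorithm 1 returns $\hat x$ with
$$\|\hat x-x^*\|_H\le\epsilon\|x^*\|_H$$
within the smaller of the following numbers of operations:

**(a)** $\ \widetilde O\big((m+nd)\log(1/\epsilon)+d^\omega\big)$;

**(b)** $\ \widetilde O\big((m+\mathrm{nnz}(\Phi)+d^2)\log(1/\epsilon)+d^{(\omega+3)/2}\big)$.

In (a), the term $m+nd$ is the size of the input. The term $d^\omega$ cannot be reduced by a polynomial factor without a faster solver for general dense systems. Indeed, for $n=d$, $M=I$ and $b=\Phi^\top r$, the guarantee reads $\|\Phi\hat x-r\|\le\epsilon\|r\|$.

## 5 Extensions

We first apply the method to the regularized MSPBE. We then show that the dependence on $p$ in Theorem 1 cannot be improved.

### 5.1 The regularized saddle-point problem

Let $C=\Phi^\top D\Phi$ and $\rho,\lambda>0$. The experiments of [1] solve
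$$\min_x\max_y\ \frac\rho2\|x\|^2-y^\top Ax-\frac12y^\top(C+\lambda I)y+y^\top b. \tag{5}$$

**Theorem 4.** Let $M$ be given by (2), where $P$ is substochastic, $\xi^\top P\le\xi^\top$ and $0\le\eta<1$. Suppose Assumption 2 holds, and define
$$\alpha=\min\{1-\eta,\sqrt{\rho/\lambda}\},\qquad\mathcal D=\mathrm{diag}(\rho I+\alpha H,\ C+\lambda I).$$
With probability at least $0.9$, the saddle point of (5) can be computed to relative error $\epsilon$ in the $\mathcal D$-norm within the bounds of Theorem 3, with $\log(1/\epsilon)$ replaced by $\alpha^{-1/2}\log(1/\epsilon)$.

When $\rho=\lambda$, as in [1], the extra factor is $(1-\eta)^{-1/2}$ however small the regularization is. By contrast, the condition number in the Point-SAGA bound grows like $1/\rho$.

### 5.2 Sharpness of the coarsening

The matrix $K_g$ in Theorem 1 has rank at most $|S|$, which is about $pn$. The next theorem determines, up to a constant, the worst-case error of the best approximation of a given rank.

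**Theorem 5.** Let $f$ be a connected circulation on $n$ vertices, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $U_f^{+/2}K_fU_f^{+/2}$, where $U_f^{+/2}$ is the square root of the pseudoinverse. Then
$$\sigma_k\le3n/k\quad\text{for all }k.$$
For the directed cycle, $\sigma_k\ge n/(4k)$ whenever $k\le n/4$.

On the directed cycle, any $X$ of rank less than $k\le n/4$ with $K_f-X\lhd RU_f$ must therefore have $R\ge n/(4k)$. Hence Theorem 1 is optimal up to its logarithm.

## 6 Application to Policy Evaluation

For a substochastic $P$, the matrix in (2) satisfies Assumption 1 exactly when $\eta\,\xi^\top P\le\xi^\top$. The weights $\xi$ are part of the input. Theorem 3 covers the following cases.

*On-policy evaluation.* Here $\xi$ is stationary and the chain is arbitrary. Since $(1-\eta)C\preceq H\preceq2C$, the value function satisfies
$$\|\Phi\hat x-\Phi x^*\|_D\le\epsilon\sqrt{2/(1-\eta)}\,\|\Phi x^*\|_D.$$
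Measuring the error in this norm therefore introduces only a logarithm of the horizon.

*Emphatic and occupancy weights.* Here $\xi^\top=\nu^\top(I-\eta P)^{-1}$ for some $\nu\ge0$, as in emphatic TD(0) for off-policy evaluation [24]. The same argument allows the discount to depend on the transition.

*Empirical problems.* For a data set of complete episodes, we take one state per time step, uniform weights, and the successor matrix as $P$. Then $m\le2n$ and $x^*$ is the LSTD estimate.

In each case, a ridge term $\rho I$ can be added to $A$ by appending the rows of $I_d$ to $\Phi$ and a diagonal block $\rho I_d$ to $M$.

## 7 Conclusion and Future Works

We showed that the projected Bellman equation of an arbitrary Markov chain, under stationary or emphatic weights, can be solved in time nearly linear in the input plus a term that depends only on $d$. The key step is to represent the irreversible part of the chain on random subsets of its states.

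It remains open whether $d^{(\omega+3)/2}$ in Theorem 3(b) can be lowered to $d^\omega$. Our results do not cover off-policy weights that violate Assumption 1. They are stated in exact arithmetic, and we have neither optimized the logarithmic factors nor tested the method numerically.

## References

[1] L. Luo, C. Chen, Y. Li, G. Xie, Z. Zhang. A stochastic proximal point algorithm for saddle-point problems. arXiv:1909.06946, 2019.

[2] J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 1997.

[3] S. J. Bradtke, A. G. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.

[4] S. S. Du, J. Chen, L. Li, L. Xiao, D. Zhou. Stochastic variance reduction methods for policy evaluation. *ICML*, 2017.

[5] A. Mustafin, A. Olshevsky, I. Ch. Paschalidis. Closing the gap between SVRG and TD-SVRG with gradient splitting. *TMLR*, 2024.

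[6] Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. arXiv:2103.08280.

[7] T. Li, G. Lan, A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.

[8] V. Rokhlin, M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS*, 2008.

[9] K. L. Clarkson, D. P. Woodruff. Low rank approximation and regression in input sparsity time. *STOC*, 2013.

[10] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015. arXiv:1408.5099.

[11] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*, 2017.

[12] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*, 2018.

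[13] K. Gremban. *Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems*. PhD thesis, Carnegie Mellon University, 1996.

[14] P. Mathieu. Carne–Varopoulos bounds for centered random walks. *Annals of Probability*, 2006.

[15] J. D. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Computing*, 1991.

[16] D. Durfee, Y. Gao, G. Goranci, R. Peng. Fully dynamic spectral vertex sparsifiers and applications. *STOC*, 2019.

[17] K. Goto, H. Bannai, S. Inenaga, M. Takeda. Fast q-gram mining on SLP compressed strings. *J. Discrete Algorithms*, 2013.

[18] T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. *SODA*, 2019.

[19] D. A. Spielman, S.-H. Teng. Spectral sparsification of graphs. *SIAM J. Computing*, 2011.

[20] A. Defazio, T. Caetano, J. Domke. Finito: a faster, permutable incremental gradient method for big data problems. *ICML*, 2014.

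[21] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control and Optimization*, 2000.

[22] G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv preprint, 2021.

[23] R. Yuster, U. Zwick. Fast sparse matrix multiplication. *ACM Trans. Algorithms*, 2005.

[24] R. S. Sutton, A. R. Mahmood, M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 2016.

[25] V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. New bounds for matrix multiplication: from alpha to omega. *SODA*, 2024.

## A Proof of Lemma 1

Write $M=M_0+M_+-M_-$, where $M_0$ is diagonal and $M_+,M_-\ge0$ are the positive and negative parts of the off-diagonal entries. Let
$$M'=\frac12\begin{bmatrix}M_0-M_-&-M_+\\-M_+&M_0-M_-\end{bmatrix},\qquad L=\begin{bmatrix}M'&-M'\mathbf 1\\-\mathbf 1^\top M'&\mathbf 1^\top M'\mathbf 1\end{bmatrix}.$$
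Direct multiplication gives $\Psi^\top L\Psi=A$. By Assumption 1, the row and column sums of $M'$ are nonnegative. Hence $L$ has nonpositive off-diagonal entries, and its row and column sums vanish. The weights $f_{uv}=-L_{uv}$ for $u\ne v$ thus form a circulation, and $L=U_f+K_f$. ∎

## B Proof of Lemma 2

We first prove both claims with $R$ replaced by the number of steps $\ell$. Let $s_i=x_{v_i}-x_{v_{i-1}}$ and $t_i=y_{v_i}-y_{v_{i-1}}$. Then $\|x\|_{U_\pi}^2=\|s\|^2/2$ and $\|y\|_{U_\pi}^2=\|t\|^2/2$. The first claim is the inequality $(\sum_is_i)^2\le\ell\|s\|^2$.

A walk and its chord have the same divergence, so for the second claim we may assume $x_{v_0}=y_{v_0}=0$. Then $x^\top K_{\bar\pi}y=0$, and
$$|x^\top K_\pi y|=\frac12\Big|\sum_{k<i}(s_it_k-s_kt_i)\Big|\le\frac12\|s\|_1\|t\|_1\le\ell\,\|x\|_{U_\pi}\|y\|_{U_\pi}.$$

In general, erasing cycles as they appear splits the steps of $\pi$ into simple cycles and one simple path from $v_0$ to $v_\ell$, which may be empty. Each has at most $R$ steps. The chord of each cycle is a loop, and the chord of the path is $\bar\pi$. Adding the bounds for these walks proves the lemma. ∎

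## C Proof of Lemma 3

Let $y_i^\top$ be the rows of $Y$, with leverage scores $y_i^\top(Y^\top Y)^+y_i$. For a matrix $Z$, define $\tau_i^Z=\|Z(Z^\top Z)^+y_i\|^2$ if $y_i\perp\ker Z$, and $\tau_i^Z=\infty$ otherwise.

Let $u$ be a vector of upper bounds on the leverage scores. We use Lemma 4 and Theorem 3 of [10]. In both, rows are sampled and rescaled according to $u$ alone, and the failure probability is $d^{-c}$ for any desired constant $c$.

1. A sample of $O(\|u\|_1\log d)$ rows gives $Z$ with $\frac12Y^\top Y\preceq Z^\top Z\preceq Y^\top Y$.
2. For $\mu\in(0,1]$, a sample of $O(\mu\|u\|_1\log d)$ rows gives $Z$ such that the numbers $\min\{u_i,\tau_i^Z\}$ are again upper bounds, with sum at most $3d/\mu$.

By appending zero columns, we may assume that $d$ exceeds both $\log m$ and a large constant.

Start from $u=\mathbf 1$. While $\|u\|_1>12d$, apply statement 2 with $\mu=12d/\|u\|_1$. The sample has $\widetilde O(d)$ rows, so $Z$ and $(Z^\top Z)^+$ cost $\widetilde O(d^\omega)$.

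By the Johnson–Lindenstrauss lemma, $O(\log m)$ products with $Y$ give upper estimates of all finite $\tau_i^Z$ within a factor of two, with high probability. One more product, with a Gaussian vector projected onto $\ker Z$, identifies the infinite ones almost surely. The new upper bounds have sum at most $6d/\mu=\|u\|_1/2$.

The loop ends after $O(\log m)$ rounds. Statement 1 then gives $Q=Z^\top Z$, and a union bound gives the stated probability. ∎

## D Proof of Lemma 4

Given two lists of positive weights with equal sums, *greedy pairing* repeatedly picks one unexhausted item from each list. It pairs them with the smaller of their remaining weights and subtracts this amount from both. Every pair exhausts an item, which is not used again. Hence there are no more pairs than items, and the pairs form a forest.

We eliminate the vertices one at a time, maintaining weighted families of *active* and *retired* walks with four properties:

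- The two families sum to $f$.
- Retired walks are closed, and each active walk joins two distinct surviving vertices.
- At every vertex, the active weight that starts there equals the active weight that ends there.
- There are $O(m)$ active walks.

Initially the active walks are the arcs of $f$, and they form the list $\mathcal W$.

When $k\ge2$ vertices survive, choose one, $v$, that is an endpoint of the fewest active walks. There are $O(m/k)$ such walks. Greedily pair the walks ending at $v$ with those starting at $v$. Replace them by the resulting weighted concatenations, and append these to $\mathcal W$. Retire the closed ones and eliminate $v$. This preserves all four properties, since the number of active walks does not increase.

When one vertex survives, no walk is active. Let $c_\pi$ be the weight with which $\pi$ was retired, or zero if it was never retired. The length of the list is $O(m)+\sum_kO(m/k)=O(m\log n)$. With a priority queue for the choice of $v$, the time is $\widetilde O(m)$. ∎

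## E Proof of Theorem 1

Compute $\mathcal W$ by Lemma 4. This list does not depend on $S$. Associate with a walk $(v_0,\dots,v_\ell)$ the word $v_1\cdots v_\ell$. An arc gives one letter, and concatenating walks concatenates their words. Call a word *free* if it has no letter in $S$.

**Free words have few distinct letters.** Let $r=\lceil p^{-1}\ln(2|\mathcal W|/\delta)\rceil$. For each member with at least $r$ distinct letters, consider two sets: its first $r$ distinct letters from the left, and its first $r$ distinct letters from the right. Each set misses $S$ with probability at most $e^{-pr}$. With probability at least $1-\delta$, all these sets meet $S$. On this event, every free prefix or suffix of a member has fewer than $r$ distinct letters.

Now take any free contiguous subword of a member. Descend through the concatenations for as long as it lies within one of the two factors. We end either at a single letter, or at a suffix of one member followed by a prefix of another. So the subword has at most $2r$ distinct letters. The same bound holds for a free subword that wraps around the end of a closed walk, since it too is a suffix followed by a prefix.

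**Definition of $g$.** Read each closed walk with $c_\pi>0$ cyclically, and cut it at every visit to $S$. If it never visits $S$, keep it as one closed piece. Each piece visits at most $R=2r+2$ distinct vertices. Define
$$g=\sum_\pi c_\pi\sum_{\text{pieces }\zeta\text{ of }\pi}\bar\zeta,$$
with loops discarded. The chords of a closed walk form a closed walk, so $g$ is a circulation on $S$. The weighted pieces sum to $f$. Applying Lemma 2 to each piece and adding gives
$$U_g\preceq RU_f,\qquad K_f-K_g\lhd RU_f.$$

**Computation of $g$.** A forward pass over $\mathcal W$ finds $\mathrm{first}(\pi)$ and $\mathrm{last}(\pi)$, the first and last letters of $\pi$ in $S$, when they exist. A backward pass computes
$$t_\pi=c_\pi+\sum_{\pi'}t_{\pi'},$$
with one summand for each use of $\pi$ as one of the two factors of a member $\pi'$. Thus $t_\pi$ is the total weight of the occurrences of $\pi$ in the concatenation trees of the retired walks. We output two kinds of arcs:

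- For each member $\pi=\pi_1\pi_2$ with neither factor free, the arc $(\mathrm{last}(\pi_1),\mathrm{first}(\pi_2))$ with weight $t_\pi$.
- For each member that is not free and has $c_\pi>0$, the arc $(\mathrm{last}(\pi),\mathrm{first}(\pi))$ with weight $c_\pi$.

Two consecutive visits to $S$ within a word are separated at exactly one node of its concatenation tree, which gives an arc of the first kind. The pair that wraps around gives an arc of the second kind. Hence the output is exactly $g$. It has at most $2|\mathcal W|$ arcs and takes $O(|\mathcal W|)$ operations to compute. ∎

## F Proof of Lemma 5

We use two known facts about unweighted simple graphs.

- *Expander decomposition* [18]. Given a graph with $q$ edges and $\varphi\in(0,1)$, one can partition its vertices in $O(q\varphi^{-1}\log^4q)$ time so that, with high probability, each part induces a graph of conductance at least $\varphi$, and $O(\varphi q\log^3q)$ edges join different parts.
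- *Cheeger's inequality.* A graph of conductance at least $\varphi$ satisfies
$$\min_c\sum_v\deg(v)(x_v-c)^2\le\frac2{\varphi^2}\sum_{\{u,v\}}(x_u-x_v)^2,$$
where the last sum is over its edges.

**Step 1: contracting heavy arcs.** Let $\theta=q^2$. An arc $a$ has *scale* $i$ if $\theta^i\le g_a<\theta^{i+1}$. Let $\mathcal P_i$ be the partition into connected components of the arcs of scale at least $i+2$, ignoring directions.

Process the scales that occur in decreasing order. Whenever two parts merge, keep the representative of the larger one. This gives a representative $r_i(u)$ for the part of $\mathcal P_i$ containing $u$. It changes at most $\log_2(2q)$ times, since each change at least doubles the part.

Replace each arc $a=(u,v)$ of scale $i$ by the walk $(u,r_i(u),r_i(v),v)$ with weight $g_a$. Let $g^{\rm out}$ consist of the first and last arcs of these walks, and let $g^{\rm mid}$ consist of the middle arcs.

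The vertices $u$ and $r_i(u)$ are joined by a path of at most $q$ arcs, each of weight at least $\theta g_a$. By Cauchy–Schwarz,
$$\tfrac12g_a(x_u-x_{r_i(u)})^2\le(q/\theta)\|x\|_{U_g}^2.$$
Summing over at most $2q$ arcs gives $U_{g^{\rm out}}\preceq2U_g$. Cauchy–Schwarz also gives $U_{g^{\rm mid}}\preceq3(U_g+U_{g^{\rm out}})\preceq9U_g$. By Lemma 2 with $R=4$,
$$K_g-K_{g^{\rm out}}-K_{g^{\rm mid}}\lhd44\,U_g. \tag{6}$$
We merge parallel arcs of $g^{\rm out}$ and let $u$ own the arcs between $u$ and its representatives. Each vertex owns $O(\log q)$ of them.

**Step 2: splitting into expanders.** For each scale $i$, bundle the middle arcs with the same two endpoints into one undirected edge carrying their total weight. These weights lie in $[\theta^i,q\theta^{i+1})$. Split the edges into $O(\log q)$ *classes*, within which weights differ by at most a factor of two. Each class is a simple graph.

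Apply expander decomposition to the disjoint union of all classes of all scales. Choose $\varphi=\Theta(\log^{-3}q)$ so that at most half of the edges join different parts, and repeat on those edges. After $O(\log q)$ *rounds*, every edge lies in one connected *piece* of conductance at least $\varphi$. Pieces with the same scale, class and round are vertex-disjoint.

To keep the failure probability polynomially small in $q$, run each round on enough disjoint copies of the remaining graph to have $\Theta(q)$ edges. Keep the copy with the fewest crossing edges.

**Step 3: replacing each piece by a forest.** Let $g_X$ be the flow formed by the middle arcs of a piece $X$, and let $w_v$ be its total weight incident to $v$. Cheeger's inequality and the factor-two bound on the weights give
$$\min_c\sum_vw_v(x_v-c)^2\le8\varphi^{-2}\|x\|_{U_{g_X}}^2. \tag{7}$$

Greedily pair the vertices of positive divergence with those of negative divergence, as in Appendix D. This gives a flow $h_X$ on a forest, with the same divergence as $g_X$. Its weight incident to $v$ is the absolute divergence at $v$, which is at most $w_v$. Applying $2|st|\le s^2+t^2$ to every term of $K_{g_X}$ and $K_{h_X}$ yields
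$$2|x^\top(K_{g_X}-K_{h_X})y|\le\sum_vw_v(x_v^2+y_v^2).$$
The left side is unchanged when constants are added to $x$ and $y$. Therefore (7) gives $K_{g_X}-K_{h_X}\lhd8\varphi^{-2}U_{g_X}$.

Let $h=g^{\rm out}+\sum_Xh_X$. It is a circulation, because every replacement preserved divergence. Adding the bounds for the pieces to (6) gives
$$K_g-K_h\lhd(44+72\varphi^{-2})\,U_g.$$

**Step 4: assigning owners.** Fix a class index, a round and a parity for the scale. For each scale $i$ of that parity, the corresponding flows $h_X$ form a forest $F_i$ on the representatives of $\mathcal P_i$. Each piece is connected, so each arc of $F_i$ lies inside a part of $\mathcal P_{i-2}$.

We claim that the union of these $F_i$ is a forest. Suppose it has a cycle, and let $i$ be the smallest scale on that cycle. The arcs of other scales have scale at least $i+2$, so they lie inside parts of $\mathcal P_i$. Contracting these parts turns the cycle into a nonempty closed trail in $F_i$, which is impossible.

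Thus $\sum_Xh_X$ is supported on $O(\log^2q)$ forests. Root each forest and assign every arc to its child endpoint. Each vertex then owns $O(\log^2q)$ arcs in total. All four steps take $\widetilde O(q)$ time. ∎

## G Proof of Theorem 2

The matrix $G+\beta Q$ has a positive definite symmetric part, so step 5 is well defined. All norms in this proof are $Q$-norms. Let $e=x^k-x^*$ and $\Delta_j=x^k-x_j^k$. Subtracting $Ax^*=b$ from step 5 gives
$$\sum_j(\beta_jQ-A_j)\Delta_j=-Ae. \tag{8}$$

If $j$ is drawn, its error changes from $e-\Delta_j$ to $e_j^+=e-\beta_j^{-1}Q^{-1}A_j\Delta_j$. The relation $A_j\lhd(\beta_j/2)Q$ implies $\|\beta_j^{-1}Q^{-1}A_j\Delta_j\|\le\|\Delta_j\|/2$. Expanding both squares, we obtain
$$\beta_j\big(\|e_j^+\|^2-\|e-\Delta_j\|^2\big)\le2e^\top(\beta_jQ-A_j)\Delta_j-\tfrac34\beta_j\|\Delta_j\|^2.$$
Sum over $j$, and use (8) and $\beta_j\ge4$:
$$\beta\big(\mathbb E[T^{k+1}]-T^k\big)\le-2e^\top Ae-3\sum_j\|\Delta_j\|^2\le-2\Big(\|e\|^2+\sum_j\|\Delta_j\|^2\Big).$$
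On the other hand,
$$T^k=\sum_j\|e-\Delta_j\|^2\le2J\Big(\|e\|^2+\sum_j\|\Delta_j\|^2\Big).$$
Combining the last two inequalities proves the theorem. ∎

## H Proof of Theorem 3

We may assume that $m$ exceeds a large constant, since otherwise (1) can be solved directly. Apply Lemma 1, which changes all sizes by constant factors. Let $z_v=1+\mathrm{nnz}(\phi_v)$, $z(S)=\sum_{v\in S}z_v$ and $z=\sum_vz_v$. Choose the smallest $J\ge1$ such that
$$2^J\ge n/d\ \text{ for (a)},\qquad 2^J\ge z/d^2\ \text{ for (b)}.$$
In both cases $J=O(\log m)$.

**Construction of the levels.** For each $j$, apply Theorem 1 with $p=2^{-j}$ and $\delta=1/(100J)$ to obtain a circulation $g_j$ on $V_j$. Apply Lemma 5 to $g_j$ to obtain $h_j$. Then
$$K_f-K_{g_j}\lhd\widetilde O(2^j)U_f,\qquad K_{g_j}-K_{h_j}\lhd\widetilde O(1)U_{g_j}\preceq\widetilde O(2^j)U_f,$$
which proves (3). By Markov's inequality, each of the bounds
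$$\sum_j2^jz(V_j)\le100Jz,\qquad|V_J|\le100n2^{-J} \tag{9}$$
holds with probability at least $0.99$. Including Lemma 3, all these events hold together with probability at least $0.95$, and we condition on them. The cost so far is $\widetilde O(m+z+d^\omega)$.

**Forming $G$.** For an arc $a$ of $h_J$, let $u(a)$ be its owner and $v(a)$ its other endpoint. Then $G=X-X^\top$ with
$$X=\sum_a\pm\tfrac12(h_J)_a\,\phi_{u(a)}\phi_{v(a)}^\top,$$
where the sign records the direction of the arc.

For any $V'\subseteq V_J$, the terms with $v(a)\in V'$ can be grouped as $\sum_{v\in V'}\psi_v\phi_v^\top$. Every vertex owns $\widetilde O(1)$ arcs, so the vectors $\psi_v$ cost $\widetilde O(z(V_J))+O(d|V'|)$. The grouped sum is a matrix product and costs $O((1+|V'|/d)d^\omega)$.

For (a), take $V'=V_J$. It has $O(d)$ elements by (9), so the cost is $\widetilde O(d^\omega)$.

For (b), we separate dense and sparse rows as in [23]. Let $s=d^{(\omega-1)/2}$ and $V'=\{v\in V_J:z_v>s\}$. By (9), $z(V_J)=\widetilde O(d^2)$, so $|V'|=\widetilde O(d^2/s)$. Each remaining term has at most $sz_{u(a)}$ nonzero entries, and adding all of them directly costs $\widetilde O(s\,z(V_J))$. The total is
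$$\widetilde O\big(d^\omega+d^{\omega+1}/s+sd^2\big)=\widetilde O\big(d^{(\omega+3)/2}\big).$$
The two inverses in step 2 cost $O(d^\omega)$ in either case.

**Number of iterations.** By (3), $A_1=H+\Phi^\top(K_f-K_{h_1})\Phi\lhd(1+2\Lambda)H$, and $A_j\lhd\Lambda(2^{j-1}+2^j)H$ for $j\ge2$. Since $H\preceq2Q$, every $j$ satisfies
$$A_j\lhd3\Lambda2^jQ=(\beta_j/2)Q.$$
Moreover $x^\top Ax=\|x\|_H^2\ge\|x\|_Q^2$. Theorem 2 applies with $T^0=J\|x^*\|_Q^2$ and gives
$$\mathbb E\|x_1^N-x^*\|_H^2\le2Je^{-N/(J\beta)}\|x^*\|_H^2.$$
Take $N=\lceil J\beta\ln(200J/\epsilon^2)\rceil$. By Markov's inequality, the required accuracy fails with probability at most $0.01$.

**Cost of the iterations.** A product with $B_0$ costs $O(m+z)$. For $j\ge1$, a product with $B_j$ costs $\widetilde O(z(V_j)+d)$. Index $j$ is drawn $N\beta_j/\beta=\widetilde O(2^j\log(1/\epsilon))$ times in expectation. By (9), the expected total cost is
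$$\widetilde O\big((m+z+2^Jd^2)\log(1/\epsilon)\big).$$
The actual cost exceeds 100 times its expectation with probability at most $0.01$. Finally, $2^Jd^2=O(nd)$ in case (a) and $2^Jd^2=O(z+d^2)$ in case (b). Adding the costs and the failure probabilities completes the proof. ∎

## I Proof of Theorem 4

The row and column sums of $DP$ are at most $\xi$, so $|v^\top DPv|\le\|v\|_D^2$. Hence $(1-\eta)C\preceq H\preceq2C$. With $E=C+\lambda I$, the definition of $\alpha$ gives
$$\alpha^2E\preceq\rho I+\alpha H. \tag{10}$$

The saddle point solves $\rho x-A^\top y=0$ and $Ax+Ey=b$. Adding $\alpha$ times the second equation to the first gives the equivalent system $\mathcal Aw=(\alpha b,b)$ for $w=(x,y)$, where
$$\mathcal A=\mathcal R+\mathcal L(A),\qquad\mathcal R=\begin{bmatrix}\rho I&\alpha E\\0&E\end{bmatrix},\qquad\mathcal L(X)=\begin{bmatrix}\alpha X&-X^\top\\X&0\end{bmatrix}.$$
By (10), we have $\mathcal R\lhd2\mathcal D$ and
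$$w^\top\mathcal Aw=\|w\|_{\mathcal D}^2+\alpha x^\top Ey\ge\tfrac12\|w\|_{\mathcal D}^2.$$
We also have $\|x\|_H\le\alpha^{-1/2}\|w\|_{\mathcal D}$ and $\|y\|_H\le\sqrt2\|w\|_{\mathcal D}$. Therefore $X\lhd cH$ implies
$$\mathcal L(X)\lhd c\big(1+2\sqrt{2/\alpha}\big)\mathcal D\preceq4c\,\alpha^{-1/2}\mathcal D.$$

Use Lemma 3 to compute $Q$ for $H$ and $Q_C$ for $C$, and let $\mathcal Q=\frac12\mathrm{diag}(\rho I+\alpha Q,\ Q_C+\lambda I)$. Then $2\mathcal Q\preceq\mathcal D\preceq4\mathcal Q$. By (4),
$$\mathcal A=\mathcal L(G)+\big(\mathcal R+\mathcal L(A_1)\big)+\sum_{j\ge2}\mathcal L(A_j),$$
and $\mathcal L(G)$ is skew-symmetric. Theorem 2 applies to this splitting with the metric $\mathcal Q$ and $\beta_j=O(\alpha^{-1/2}\Lambda2^j)$.

Each component has the same cost as in Appendix H up to a constant factor, and is used $O(\alpha^{-1/2})$ times as often. The preprocessing bound is unchanged, and the second use of Lemma 3 adds $0.01$ to the failure probability. ∎

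## J Proof of Theorem 5

Both $U_f$ and $K_f$ annihilate $\mathbf 1$. Let $U\succ0$ and $K$ be obtained by deleting their last row and column. The nonzero $\sigma_i$ are then the nonzero singular values of the skew-symmetric matrix $U^{-1/2}KU^{-1/2}$. Hence, for $t>0$,
$$\frac{\det(U+tK)}{\det U}=\prod_i(1+t^2\sigma_i^2)^{1/2}.$$

The matrix $U_f+tK_f$ has zero row sums. By the directed matrix-tree theorem, $\det(U+tK)$ is a sum over spanning trees oriented toward the last vertex. Each tree contributes the product of $-(U_f+tK_f)_{uv}$ over its arcs $(u,v)$. This is a polynomial identity, so it holds for entries of either sign.

Since $|(K_f)_{uv}|\le-(U_f)_{uv}$ for $u\ne v$, each product is at most $(1+t)^{n-1}$ times the corresponding product for $t=0$. Therefore
$$\prod_i(1+t^2\sigma_i^2)^{1/2}\le(1+t)^{n-1}\le e^{nt}.$$
If $\sigma_k>0$, take $t=1/\sigma_k$. The left side is at least $2^{k/2}$, so $\sigma_k\le2n/(k\ln2)\le3n/k$.

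For the directed cycle with unit weights, the Fourier basis diagonalizes both matrices. At frequency $\vartheta=2\pi l/n$, their eigenvalues have moduli $1-\cos\vartheta$ and $|\sin\vartheta|$. The singular values are thus $|\cot(\pi l/n)|$ for $l=1,\dots,n-1$, together with one zero. For $k\le n/4$, this gives
$$\sigma_k\ge\cot(\pi k/n)\ge\frac n{4k},$$
because $\tan s\le4s/\pi$ on $[0,\pi/4]$. ∎
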